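\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assu}{Assumption}
\newtheorem{pb}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gs}{\gamma^{\star}}
\newcommand{\glb}{\gamma_{\mathrm{lb}}}
\newcommand{\gub}{\gamma_{\mathrm{ub}}}
\newcommand{\Lub}{L_{\mathrm{ub}}}
\newcommand{\opt}{\mathrm{AoI}_{\mathrm{opt}}}
\newcommand{\DF}{\overline{D^F}}

\begin{document}
\title{Logarithmic Age Regret over Unreliable Channels:\\ A Short Sample-Path Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor sends status updates over a lossy link with random forward and feedback delays, and must learn how long to wait between samples. He, Tang, Pan, Wang, Song and Tassiulas proposed a Robbins--Monro rule for this task. Their results state that the rule converges almost surely, that its Age of Information (AoI) regret after $K$ deliveries is $\mathcal O(\ln K)$, and that this order is minimax optimal. We give short, self-contained proofs of all three results in the setting of their analysis, where the sampling frequency is unconstrained. One deterministic inequality bounds the threshold error by partial sums of the noise. The strong law then gives almost sure convergence, and Doob's inequality gives the mean square rate with the original constant. Expanding a square converts this rate into regret, and the converse reduces to estimating the bias of a coin. The upper bounds keep their order when boundedness is replaced by finite fourth moments.
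\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{remote} monitor can act only on the last update that reached it. The Age of Information (AoI) measures how old that update is \cite{kaul}. When delays are random, sampling as fast as possible need not minimize the average age, so the sensor has to decide when to wait.

For known channel statistics the answer is a threshold rule. Sun \emph{et al.} \cite{sun} proved this for reliable links. Pan \emph{et al.} \cite{pan} treated packet loss and two-way delay by solving a Bellman equation.

For unknown statistics the threshold can be learned by stochastic approximation. Tang \emph{et al.} \cite{tang} and Tsai and Wang \cite{tsai} did so for reliable links, and He \emph{et al.} \cite{he} for lossy ones. The central result of \cite{he}, its Theorem~2, gives mean square error $\mathcal O(1/K)$ and regret $\mathcal O(\ln K)$ with explicit constants. It is accompanied by almost sure convergence (Theorem~1) and a minimax converse (Theorem~3). The proofs use the ODE method twice, a separate Lyapunov recursion, variational arguments and Le Cam's method.

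The simplest related analysis we know is Neely's, for renewal optimization \cite{neely}. It derives a recursion for the mean square error and solves it by induction. That recursion needs a further argument to give almost sure convergence. It also relies on unbiased updates, whereas the update in \cite{he} contains a plug-in estimate correlated with the whole past.

We work on a fixed sample path, where this correlation plays no role. The algorithm and the three theorems are due to \cite{he}. Our contributions are the following.
\begin{itemize}
\item A deterministic inequality (Lemma~\ref{lem:path}) gives both almost sure convergence and the mean square rate. No ODE, Lyapunov function or moment recursion is needed.
\item One expansion of a square (Lemma~\ref{lem:epoch}) bounds the regret of an epoch from both sides. It also proves that the threshold rule is optimal, so we import no result on AoI.
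\item The converse follows from the posterior variance of a coin's bias. It holds for every loss probability, and also against policies that wait after a loss.
\item Finite fourth moments suffice for the upper bounds. This covers geometric retransmission counts and log-normal delays, which the boundedness hypothesis of \cite{he} excludes.
\end{itemize}

The underlying ideas have precedents. Deterministic analysis of stochastic approximation through averages of the noise was developed in \cite{kh,wck,cwk}. Lemma~\ref{lem:path} is a finite-time estimate of that kind, proved by the last-exit argument familiar from Lindley's queueing recursion \cite{lindley}. Subtracting the optimal ratio times the epoch length is Dinkelbach's device \cite{dink}, and quadratic bounds on the epoch regret appear in \cite{tang,he}. Beta priors are a standard source of logarithmic lower bounds \cite{vovk}. Neely's converse \cite{neely} also reduces to Bernoulli estimation, and \cite{at} uses a Bayesian converse for another threshold-learning problem.

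Sections~\ref{sec:model} and~\ref{sec:alg} describe the problem and the algorithm. Section~\ref{sec:results} states the theorems, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:end} concludes.

\section{Problem Formulation}\label{sec:model}

\subsection{System Model}
Each sample is answered by an ACK or a NACK, after which the sensor may wait before sampling again. Let $S_k$ be the generation time of the $k$-th delivered sample, with $S_1=0$. Epoch $k$ is the interval $[S_k,S_{k+1})$. It contains $M_k\ge1$ samples, of which only the first is delivered. Its $j$-th sample has forward delay $D^F_{k,j}$ and feedback delay $D^B_{k,j}$, and is followed by a wait $W_{k,j}\ge0$.

\begin{assu}\label{as:model}
The families $\{D^F_{k,j}\}$, $\{D^B_{k,j}\}$ and $\{M_k\}$ are independent. Each is i.i.d.\ with a finite fourth moment, and all delays are at least some $\epsilon>0$.
\end{assu}

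Independent losses with probability $\alpha\in[0,1)$ give the \emph{geometric case}, $\Pr(M_k=j)=(1-\alpha)\alpha^{j-1}$. The model of \cite{he} is geometric, while its analysis assumes that $M_k$ is bounded. Assumption~\ref{as:model} includes both. Put
\[
X_k=D^F_{k,1}+D^B_{k,1},\qquad
V_k=\sum_{j=2}^{M_k}(D^F_{k,j}+D^B_{k,j}),\qquad
L_k=X_k+V_k+\sum_{j=1}^{M_k}W_{k,j}.
\]
Thus $L_k=S_{k+1}-S_k$. The variables $X_k$ and $V_k$, called $D^{\rm a}_k$ and $D^{\rm v}_k$ in \cite{he}, are independent. We drop the index for generic copies and write $\mu=\E V$, $\overline D=\E[X+V]$ and $\DF=\E D^F$. Minkowski's inequality, applied given $M$, shows that $\E V^4\le\E M^4\,\E X^4<\infty$.

\subsection{Age of Information}
During epoch $k$ the age $A(t)$ equals $t-S_{k-1}$ until the delivery at time $S_k+D^F_{k,1}$, and $t-S_k$ afterwards. With the convention $S_0=L_0=0$,
\begin{equation}\label{eq:area}
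F_k:=\int_{S_k}^{S_{k+1}}A(t)\,dt=\tfrac12L_k^2+D^F_{k,1}L_{k-1}.
\end{equation}

\subsection{Problem Formulation}
A causal policy chooses each wait from the delays and feedback seen so far and an independent random seed. Its waits are bounded by a constant that may depend on the policy. In the geometric case, $\Pi$ is the set of all causal policies. For other laws of $M$, it is the set of those that never wait after a NACK, as in the fractional program of \cite{he}.

\begin{pb}
Without knowing the channel statistics, attain
\[
\opt=\inf_{\pi\in\Pi}\limsup_{T\to\infty}\frac1T\,\E\int_0^TA(t)\,dt
\]
and keep the regret $R_K=\E\int_0^{S_{K+1}}A(t)\,dt-\opt\,\E S_{K+1}$ small.
\end{pb}

\section{Problem Resolution}\label{sec:alg}

\subsection{A Stochastic Approximation Perspective}
Using \emph{threshold} $\gamma$ in epoch $k$ means that $W_{k,1}=(\gamma-X_k)^+$ and $W_{k,j}=0$ for $j\ge2$. The epoch length is then $L(\gamma)=\max\{X,\gamma\}+V$. Following \cite{he}, define
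\begin{align}
g(\gamma;x,v)&=\tfrac12\max\{x,\gamma\}^2-\gamma(\max\{x,\gamma\}+v)
=\tfrac12\big((x-\gamma)^+\big)^2-\gamma v-\tfrac12\gamma^2,\label{eq:g}\\
h(\gamma)&=\E g(\gamma;X,V)+N,\qquad N=\tfrac12\E V^2-\mu^2.\nonumber
\end{align}
Expanding $L(\gamma)^2$ and differentiating \eqref{eq:g} give, respectively,
\begin{equation}\label{eq:h}
h(\gamma)=\E\big[\tfrac12L(\gamma)^2-(\gamma+\mu)L(\gamma)\big],\qquad
h'(\gamma)=-\E L(\gamma)\le-\overline D .
\end{equation}
Hence $h$ has a unique real root $\gs$. Let $W_k^\star=(\gs-X_k)^+$, $L_k^\star$ and $F_k^\star$ be the waits, lengths and areas produced by threshold $\gs$ on the same channel realization. Set $\beta=\gs+\mu$ and $A^\star=\beta+\DF$. The equation $h(\gs)=0$ reads
\begin{equation}\label{eq:root}
\tfrac12\E (L^\star)^2=\beta\,\E L^\star .
\end{equation}

The next statement is known \cite{pan,he}. Appendix~\ref{app:opt} derives it from Lemma~\ref{lem:epoch}.

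\begin{proposition}\label{prop:opt}
Threshold $\gs$ is optimal, $\opt=A^\star$, and
\begin{equation}\label{eq:bracket}
\tfrac12\overline D-\mu\le\gs\le\frac{\E(X+V)^2}{2\overline D}-\mu .
\end{equation}
\end{proposition}

In the geometric case $M-1$ has mean $r=\alpha/(1-\alpha)$ and variance $r+r^2$. So $\mu=r\E X$, $\Var V=r\E X^2+\mu^2$ and $N=\frac r2\E X^2$. Therefore
\begin{equation}\label{eq:geom}
2(1-\alpha)h(\gamma)=\E\phi(X-\gamma)-\gamma^2,\qquad
\phi(z)=\begin{cases}z^2,&z\ge0,\\ \alpha z^2,&z<0.\end{cases}
\end{equation}
In particular $h(0)>0$, and so $\gs>0$.

\subsection{An Online Algorithm}
The algorithm of \cite{he} is given numbers $d$ (there called $\overline D_{\rm lb}$), $\glb$ and $\gub$ with
\begin{equation}\label{eq:input}
0<d\le\overline D,\qquad 0\le\glb\le\gs\le\gub .
\end{equation}
The endpoints used in \cite{he} come from inserting known moment bounds in \eqref{eq:bracket} and truncating at zero. Outside the geometric case, $\gs\ge0$ is part of the hypothesis; nonnegative iterates could not converge to $\gs$ without it.

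Start from any $\gamma_1\in[0,\gub]$ independent of the channel. In epoch $k$:
\begin{itemize}
\item \textbf{Step 1.} Use threshold $\gamma_k$, and observe $X_k$ and $V_k$.
\item \textbf{Step 2.} Compute $\mu_k=\frac1k\sum_{i\le k}V_i$, $m_k=\frac1k\sum_{i\le k}V_i^2$ and $N_k=\frac12m_k-\mu_k^2$.
\item \textbf{Step 3.} With $\eta_1=1/(2d)$ and $\eta_k=1/((k+2)d)$ for $k\ge2$, set
\begin{equation}\label{eq:update}
\gamma_{k+1}=\big[\gamma_k+\eta_k\big(g(\gamma_k;X_k,V_k)+N_k\big)\big]_{\glb}^{\gub},
\end{equation}
where the brackets denote projection onto $[\glb,\gub]$.
\end{itemize}

\begin{remark}
The update is indexed in more than one way in \cite{he}; we use the causal order of \cite{tang}. One may instead feed $(X_k,V_{k-1})$ into update $k$, with $V_0$ an independent copy of $V$, and use the result at once in epoch $k$. The inputs have the same law and the waits remain causal, so the proofs apply with $\gamma_{k+1}$ as the threshold of epoch $k$.
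\end{remark}

\section{Theoretical Analysis}\label{sec:results}
The theorems are numbered as in \cite{he}. The first two concern the algorithm above, under Assumption~\ref{as:model} and \eqref{eq:input}.

\begin{theorem}\label{th:as}
Almost surely,
\[
\gamma_K\to\gs\qquad\text{and}\qquad
\frac1{S_{K+1}}\int_0^{S_{K+1}}A(t)\,dt\to\opt .
\]
\end{theorem}

\begin{theorem}\label{th:rate}
There is a constant $C$, depending only on $\gub$ and on upper bounds for $\E X^4$ and $\E V^4$, such that for all $K\ge1$,
\begin{subequations}
\begin{align}
\E(\gamma_K-\gs)^2&\le\frac{C}{d^2K},\label{eq:mse}\\
R_K\le\frac12\sum_{k=1}^K\E(\gamma_k-\gs)^2&\le\frac{C}{2d^2}(1+\ln K).\label{eq:regret}
\end{align}
\end{subequations}
If $D^F\le D^F_{\rm ub}$, $D^B\le D^B_{\rm ub}$ and $M\le M_{\rm ub}$, one may take $C=2\Lub^4$, where $\Lub=\gub+M_{\rm ub}(D^F_{\rm ub}+D^B_{\rm ub})$.
\end{theorem}

\begin{remark}
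In the bounded case, \eqref{eq:mse} is the bound of \cite{he} and \eqref{eq:regret} is half of the bound stated there.
\end{remark}

\begin{theorem}\label{th:lower}
Fix $\alpha\in[0,1)$. There are channels $\mathbb P_p$, $p\in[0,1]$, with independent losses of probability $\alpha$ and absolutely continuous delays in $[\frac14,10]$, for which the following holds. For every $K\ge1$, every estimator $\hat\gamma$ based on $K$ epochs and every causal policy,
\begin{subequations}
\begin{align}
\sup_p\E_{\mathbb P_p}(\hat\gamma-\gs_p)^2&\ge\frac{1-\alpha}{24(K+2)},\label{eq:low1}\\
\sup_pR_K(\mathbb P_p)&\ge\frac{(1-\alpha)^2}{96}\ln\frac{K+2}{3}-\frac{113}{(1-\alpha)^2},\label{eq:low2}
\end{align}
\end{subequations}
where $\gs_p$ is the optimal threshold of $\mathbb P_p$.
\end{theorem}

Thus the minimax estimation error is $\Omega(1/K)$ and the minimax regret is $\Omega(\ln K)$. For $\alpha=0$ the family also satisfies the boundedness hypothesis of Theorem~\ref{th:rate}.

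\begin{remark}\label{rem:freq}
The algorithm in \cite{he} has an extra term for a sampling frequency limit $f_{\max}$, which vanishes when $f_{\max}=\infty$. Theorems~2 and~3 of \cite{he} concern $f_{\max}=\infty$. Its Theorem~1 does not state this restriction, but its proof imposes it. The restriction is necessary: Appendix~\ref{app:freq} gives a counterexample with finite $f_{\max}$.
\end{remark}

\section{Proofs of Main Results}\label{sec:proofs}
Write $\|\cdot\|_q$ for the $L^q$ norm, and $\E_k$ for expectation given the seed and the epochs before $k$. We use the strong law of large numbers and two textbook facts \cite{williams}. If $Z_n$ is a martingale with $Z_0=0$ and $\E(Z_n-Z_{n-1})^2\le\sigma^2$ for all $n$, then the martingale strong law and Doob's inequality give
\begin{equation}\label{eq:mart}
Z_n/n\to0\ \text{ a.s.},\qquad \Big\|\max_{j\le n}|Z_j|\Big\|_2\le2\sigma\sqrt n .
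\end{equation}

\subsection{Proof of Theorem~\ref{th:as}}
Let $\xi_k=g(\gamma_k;X_k,V_k)+N_k-h(\gamma_k)$ be the noise in update $k$. Put $\Lambda=\gub+\overline D$ and $C_0=\gub\max\{3d,\Lambda\}$.

\begin{lemma}\label{lem:path}
On every sample path and for every $n\ge0$,
\[
(n+2)\,d\,|\gamma_{n+1}-\gs|\le C_0+\max_{1\le j\le n}\Big|\sum_{k=j}^n\xi_k\Big| ,
\]
where an empty maximum is zero.
\end{lemma}

\begin{IEEEproof}
Let $u_k=(k+1)d(\gamma_k-\gs)$, so that $|u_k|\le(k+1)d\gub$. Suppose that $u_{k+1}>C_0$. Then $(k+2)d>\max\{3d,\Lambda\}$, so $k\ge2$ and $1/\eta_k=(k+2)d$. Also $\gamma_{k+1}>\gs\ge\glb$, so the projection in \eqref{eq:update} did not raise the iterate. By \eqref{eq:h} and the mean value theorem, $h(\gamma_k)=-\ell(\gamma_k-\gs)$ for some $\ell\in[d,\Lambda]$. Since $0\le(k+2)d-\ell\le(k+1)d$,
\begin{equation}\label{eq:step}
u_{k+1}\le\big((k+2)d-\ell\big)(\gamma_k-\gs)+\xi_k\le u_k^++\xi_k .
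\end{equation}
If $u_{n+1}>C_0$, let $j\le n$ be the last index with $u_j\le C_0$; it exists because $u_1\le C_0$. Adding \eqref{eq:step} over $k=j,\dots,n$ gives $u_{n+1}\le C_0+\sum_{k=j}^n\xi_k$. The same argument with signs reversed bounds $-u_{n+1}$.
\end{IEEEproof}

The sums $Z_n=\sum_{k\le n}\big(g(\gamma_k;X_k,V_k)-\E_kg(\gamma_k;X_k,V_k)\big)$ form a martingale. It satisfies \eqref{eq:mart} with
\[
\sigma^2=\sup_{0\le\gamma\le\gub}\Var g(\gamma;X,V)<\infty .
\]
As $\xi_k=(Z_k-Z_{k-1})+(N_k-N)$, Lemma~\ref{lem:path} yields
\begin{equation}\label{eq:key}
(n+2)\,d\,|\gamma_{n+1}-\gs|\le C_0+2\max_{j\le n}|Z_j|+\sum_{k=1}^n|N_k-N| .
\end{equation}
Almost surely $Z_n=o(n)$ and $N_k\to N$. The right side is then $o(n)$, and so $\gamma_n\to\gs$.

For the average age, put $\Delta_k=L_k-L_k^\star$. We have $|\Delta_k|\le|\gamma_k-\gs|\to0$ and $L_k^\star\ge D^F_{k,1}\ge\epsilon$. Hence $L_k-L_k^\star=o(L_k^\star)$ and, by \eqref{eq:area},
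\[
F_k-F_k^\star=\Delta_k\big(L_k^\star+\tfrac12\Delta_k\big)+D^F_{k,1}\Delta_{k-1}=o(L_k^\star).
\]
So it suffices to find the limit of $\sum_{k\le K}F^\star_k/\sum_{k\le K}L^\star_k$. Apply the strong law to even and odd $k$ separately. By \eqref{eq:root}, the limit is $\E(L^\star)^2/(2\E L^\star)+\DF=A^\star=\opt$. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{th:rate}}

\subsubsection{Proof of \eqref{eq:mse}}
Let $\kappa=\sup_k\sqrt k\,\|N_k-N\|_2$. It is bounded in terms of $\E V^4$, because
\[
\Var m_k\le\frac{\E V^4}{k},\qquad
\|\mu_k^2-\mu^2\|_2\le2\|V\|_4\|\mu_k-\mu\|_4,\qquad
\E(\mu_k-\mu)^4\le\frac{3\E(V-\mu)^4}{k^2}.
\]
Take $L^2$ norms in \eqref{eq:key} with $n=K-1$. Using \eqref{eq:mart}, $\sum_{k\le n}k^{-1/2}\le2\sqrt n$ and then Cauchy--Schwarz, we get
\[
(K+1)\,d\,\|\gamma_K-\gs\|_2\le C_0+(4\sigma+2\kappa)\sqrt{K-1}\le\sqrt{C(K+2)}
\]
for any $C\ge\frac13C_0^2+(4\sigma+2\kappa)^2$. Since $K(K+2)\le(K+1)^2$, this proves \eqref{eq:mse}.

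\subsubsection{The constant in the bounded case}
Let $a=D^F_{\rm ub}+D^B_{\rm ub}$, $b=(M_{\rm ub}-1)a$ and $c=\gub$. Then $X\le a$, $V\le b$ and $\Lub=a+b+c$. From $3cd\le3c(a+b)\le\Lub^2$ and $c\Lambda\le\Lub^2$ we get $C_0\le\Lub^2$.

A standard deviation is at most half the range, so \eqref{eq:g} gives $4\sigma\le a^2+2bc$. To bound $\kappa$, write
\[
N_k-N=\frac1{2k}\sum_{i=1}^k\big((b-V_i)^2-\E(b-V)^2\big)+(\mu_k-\mu)(b-\mu_k-\mu).
\]
Let $s=\sqrt{\Var V}$ and $t=|\mu-b/2|$. Then $|b-\mu_k-\mu|\le b/2+t$ and $s^2+t^2=\E(V-b/2)^2\le b^2/4$. Hence $\kappa\le\frac14b^2+\frac12bs+st\le\frac58b^2$. Altogether $4\sigma+2\kappa\le\frac54\Lub^2$, and $C=2\Lub^4$ is admissible because $\frac13+\frac{25}{16}<2$.

\subsubsection{Proof of \eqref{eq:regret}}
For any policy in $\Pi$, let $\rho_k=\E_k[\frac12L_k^2-\beta L_k]$ and $\Delta_k=L_k-L_k^\star$. By \eqref{eq:area}, $\rho_k=\E_k[F_k-A^\star L_k+\DF(L_k-L_{k-1})]$. So for every bounded stopping time $\tau\ge1$ of the epoch sequence,
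\begin{equation}\label{eq:sum}
\E\sum_{k=1}^\tau(F_k-A^\star L_k)=\E\sum_{k=1}^\tau\rho_k-\DF\,\E L_\tau .
\end{equation}

\begin{lemma}\label{lem:epoch}
Every policy in $\Pi$ satisfies $\rho_k\ge\frac12\E_k\Delta_k^2$. If it uses a causally chosen threshold $\theta$ in epoch $k$, then also $\rho_k\le\frac12\E_k(\theta-\gs)^2$.
\end{lemma}

\begin{IEEEproof}
Put $Y=(X_k-\gs)^+$, so that $L_k^\star-\beta=Y+V_k-\mu$. Expanding around $L_k^\star$ and using \eqref{eq:root},
\[
\rho_k=\tfrac12\E_k\Delta_k^2+\E_k\big[\Delta_k(Y+V_k-\mu)\big],\qquad
\Delta_k=(W_{k,1}-W_k^\star)+\sum_{j=2}^{M_k}W_{k,j}.
\]
The variable $V_k$ is independent of everything known when $W_{k,1}$ is chosen, and $W_k^\star Y=0$. So $W_{k,1}-W_k^\star$ contributes $\E_k[W_{k,1}Y]\ge0$ to the cross term. Later waits occur only in the geometric case. There, when $W_{k,j}$ is chosen, the number $M_k-j$ of losses still to come has the law of $M-1$. So $V_k$ has conditional mean at least $\mu$, and these waits also contribute nonnegatively. This proves the lower bound.

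With threshold $\theta$ we have $\rho_k=\E_k[\frac12(W_{k,1}-W_k^\star)^2+W_{k,1}Y]$. If $W_{k,1}Y=0$, use $|W_{k,1}-W_k^\star|\le|\theta-\gs|$. Otherwise $\gs<X_k<\theta$, and the integrand is at most $\frac12(W_{k,1}+Y)^2=\frac12(\theta-\gs)^2$.
\end{IEEEproof}

For $\tau=K$ the left side of \eqref{eq:sum} is $R_K$. Lemma~\ref{lem:epoch} with $\theta=\gamma_k$ gives the first inequality in \eqref{eq:regret}, and \eqref{eq:mse} gives the second. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{th:lower}}\label{sec:lower}
Worst-case bounds for separate epochs cannot simply be added, since the worst channel may change with the epoch. We therefore average over a single prior.

\subsubsection{The channels}
For each sample draw independently $U,U'$ uniform on $[\frac14,\frac12]$, a fair bit $B$ and a label $J\sim\mathrm{Bernoulli}(p)$. Set
\[
D^F=U+B(3+6J),\qquad D^B=U'.
\]
Then $X\le1$ if $B=0$, and $3\le X\le10$ if $B=1$. Let $H_p(\gamma)$ be the function in \eqref{eq:geom} under $\mathbb P_p$; it is affine in $p$. As $H_p(1)\ge1$ and $H_p(5)\le0$, we have $\gs_p\in[1,5]$. On this interval, \eqref{eq:h} gives $|H_p'(\gamma)|=2(1-\alpha)\E\max\{X,\gamma\}+2\alpha\E X\le20$. Moreover
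\[
H_1(\gamma)-H_0(\gamma)\ge\tfrac12\E\big[(U+U'+9-\gamma)^2-(U+U'+3-\gamma)^2\big]
=6\big(\tfrac{27}4-\gamma\big)\ge10 .
\]
Since $H_p(\gs_p)=H_q(\gs_q)=0$, it follows that
\begin{equation}\label{eq:sep}
10|p-q|\le|H_q(\gs_p)|\le20|\gs_p-\gs_q| .
\end{equation}

\subsubsection{Proof of \eqref{eq:low1}}
Draw $p$ uniformly from $[0,1]$; expectations now include this draw. Given $n$ labels, the posterior mean of $p$ is $(1+\sum_{i\le n}J_i)/(n+2)$. The expected posterior variance is the mean square error of this estimate, namely
\[
\int_0^1\frac{np(1-p)+(1-2p)^2}{(n+2)^2}\,dp=\frac1{6(n+2)} .
\]
A variance is half the mean square difference of two independent copies. So by \eqref{eq:sep}, the posterior variance of $\gs_p$ is at least a quarter of that of $p$.

Let $\mathcal E$ be generated by the seed and all the variables $U,U',B,M$. It is independent of $p$ and the labels. Given $\mathcal E$, any statistic $T_k$ of the first $k$ epochs is a function of $n_k=M_1+\dots+M_k$ labels. Thus
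\begin{equation}\label{eq:bayes}
\E\big[(T_k-\gs_p)^2\mid\mathcal E\big]\ge\frac1{24(n_k+2)},
\qquad\text{and}\qquad \E\frac1{n_k+2}\ge\frac{1-\alpha}{k+2}
\end{equation}
by Jensen's inequality. Taking $T_K=\hat\gamma$ proves \eqref{eq:low1}.

\subsubsection{Proof of \eqref{eq:low2}}
Take $T_k=X_k+W_{k,1}$. If $B_{k,1}=0$ and $M_k=1$, then $L_k^\star=\gs_p$ and $\Delta_k=T_k-\gs_p$. Now $M_k$ is independent of $(p,T_k,B_{k,1})$, and $B_{k,1}$ is $\mathcal E$-measurable and independent of $n_k$. So Lemma~\ref{lem:epoch}, applied for each $p$, and \eqref{eq:bayes} give
\[
\E\rho_k\ge\frac{1-\alpha}2\,\E\big[\mathbf 1\{B_{k,1}=0\}(T_k-\gs_p)^2\big]\ge\frac{(1-\alpha)^2}{96(k+2)} .
\]
Use this for $k<K$ in \eqref{eq:sum} with $\tau=K$, and note that $\sum_{k=1}^{K-1}\frac1{k+2}\ge\ln\frac{K+2}3$. The remaining terms equal $\E[\frac12L_K^2-A^\star L_K]\ge-\frac12\E(A^\star)^2$, and $0<A^\star\le15+10r\le15/(1-\alpha)$. This proves the bound \eqref{eq:low2} for the average over $p$, and hence for the supremum. \hfill\IEEEQED

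\section{Conclusion}\label{sec:end}
After division by the step size, the threshold error in the algorithm of \cite{he} is bounded like a queue fed by the noise. This gives almost sure convergence and the mean square rate together, with no separate analysis of the correlation between the plug-in estimate and the iterates. The regret of an epoch lies between two squared errors, which yields the logarithmic upper bound and, under a uniform prior, the matching converse.

\appendices
\section{Proof of Proposition~\ref{prop:opt}}\label{app:opt}
Neither \eqref{eq:sum} nor Lemma~\ref{lem:epoch} uses the proposition. Fix a policy in $\Pi$ and $T>0$. Let $\tau$ be the first index with $S_{\tau+1}\ge T$, so that $\tau\le n:=\lceil T/\epsilon\rceil$. The fourth moments of the $L_k$ are bounded, whence
\[
\E\max_{k\le n}L_k^2\le\Big(\sum_{k\le n}\E L_k^4\Big)^{1/2}=\mathcal O(\sqrt T).
\]
Thus $\E F_\tau$ and $\E L_\tau$ are $\mathcal O(\sqrt T)$, and \eqref{eq:sum} becomes
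\[
\E\int_0^TA(t)\,dt=A^\star T+\E\sum_{k\le\tau}\rho_k+\mathcal O(\sqrt T).
\]
By Lemma~\ref{lem:epoch}, $\rho_k\ge0$, with equality for threshold $\gs$. So this threshold is optimal and $\opt=A^\star$.

Jensen's inequality in \eqref{eq:root} gives $\beta\ge\frac12\E L^\star\ge\frac12\overline D$. For the policy that never waits, $\rho_k\ge0$ reads $\beta\overline D\le\frac12\E(X+V)^2$. These are the two bounds in \eqref{eq:bracket}. \hfill\IEEEQED

\section{Counterexample for Remark~\ref{rem:freq}}\label{app:freq}
Under a frequency limit, the algorithm of \cite{he} uses threshold $\gamma_k+\lambda Q_k$. Here $\lambda>0$ is fixed, $\gamma_k\in[0,\gub]$, and $Q_{k+1}=(Q_k+M_k/f_{\max}-L_k)^+$.

Take the channel of Section~\ref{sec:lower} with $\alpha=p=0$, and let $1/f_{\max}=\E X=\frac94$. By the elementary renewal theorem every policy meets this limit, so $\gs$ and $\opt$ are unchanged. Since $|X-2|\le2$, equation \eqref{eq:geom} gives $\gs\le2$; recall also that $\gs\ge1$. The inequality $L_k\ge\lambda Q_k$ keeps $Q_k$, and hence $L_k$, uniformly bounded.

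With probability $\frac14$ both $X_k$ and $X_{k+1}$ are at most $1$. In that event $L_k^\star=L_{k+1}^\star=\gs$ and $Q_{k+1}\ge\frac14-\Delta_k$, so
\[
\Delta_{k+1}+\lambda\Delta_k\ge\lambda/4+(\gamma_{k+1}-\gs).
\]
If $\gamma_k\to\gs$ almost surely, then $\liminf_k\E[\Delta_k^2+\Delta_{k+1}^2]>0$. By Lemma~\ref{lem:epoch} and \eqref{eq:sum}, $R_K$ then grows linearly. But almost sure convergence of the average age to $\opt$ would give $R_K=o(K)$ by bounded convergence. So the two conclusions of Theorem~\ref{th:as} cannot both hold. \hfill\IEEEQED

\end{document}
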